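# A Short Convergence Proof for the Inertial Viscosity Method for General Split Variational Inclusion and Fixed Point Problems, under a Corrected Parameter Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the strong convergence theorem of Pan and Wang for an inertial viscosity method in Hilbert spaces. The theorem is false as printed, because it allows the step sizes to approach the ends of their interval, and the resolvent parameters to approach zero, at any speed. We prove it with one added condition. This condition holds whenever the parameters stay away from those values, as the original proof tacitly assumes, and it also allows them to degenerate slowly. The proof rests on one inequality, examined only at the steps where the error fails to contract. It needs no preliminary bound on the iterates, no lemma on real sequences, and no division into monotone and non-monotone cases. Explicit examples show that the added condition cannot be dropped.

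## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, and write $Fix(S)$ for the fixed point set of a mapping $S$. A set-valued mapping $M:\mathcal H\to2^{\mathcal H}$ is monotone if $\langle m-m',x-x'\rangle\ge0$ whenever $m\in Mx$ and $m'\in Mx'$. It is maximal monotone if it also has no proper monotone extension. Its resolvent with parameter $\beta>0$ is $J^M_\beta=(I+\beta M)^{-1}$.

Let $A:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between real Hilbert spaces. For $i=1,\dots,N$, let $B_i$ and $K_i$ be maximal monotone mappings on $\mathcal H_1$ and $\mathcal H_2$, respectively. The general split variational inclusion problem asks for a point of
$$\Gamma=\{x\in\mathcal H_1:\ 0\in B_ix\ \text{ and }\ 0\in K_i(Ax)\ \text{ for all } i\}.$$

In 2012, Byrne et al. [1] treated the case $N=1$ by means of the mapping $J^{B_1}_\beta[I-\lambda A^*(I-J^{K_1}_\beta)A]$. In 2014, Kazmi and Rizvi [2] used a viscosity step, with a contraction $f$, to find a solution that is also fixed by a nonexpansive mapping $S$. In 2023, Pan and Wang [3] allowed any $N$ and added an inertial step of Alvarez–Attouch type [4]. Starting from $x_0,x_1\in\mathcal H_1$, their method is
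$$\begin{cases}z_n=x_n+\theta_n(x_n-x_{n-1}),\\ w_n=\sum_{i=1}^N\gamma_{i,n}J^{B_i}_{\beta_{i,n}}\big[z_n-\lambda_{i,n}A^*(I-J^{K_i}_{\beta_{i,n}})Az_n\big],\\ y_n=\delta_nw_n+(1-\delta_n)Sw_n,\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n.\end{cases}\tag{1}$$
Theorem 1 of [3] asserts that $\{x_n\}$ converges strongly to a point of $Fix(S)\cap\Gamma$.

That statement needs a correction. It assumes of $\lambda_{i,n}$ and $\beta_{i,n}$ only that $0<\lambda_{i,n}<2/\|A\|^2$ and $\beta_{i,n}>0$, and Section 4 shows that it is false in this generality. The proof in [3] tacitly uses
$$0<\liminf_{n\to\infty}\lambda_{i,n}\le\limsup_{n\to\infty}\lambda_{i,n}<\frac2{\|A\|^2},\qquad\liminf_{n\to\infty}\beta_{i,n}>0\qquad(1\le i\le N).\tag{2}$$
The first part is used to obtain formula (15) there, and the second to identify the weak cluster points. We prove the full conclusion under the hypotheses of [3] and a condition weaker than (2).

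The proof in [3] follows the usual pattern. It bounds the iterates, derives a series of recursive estimates, and distinguishes whether or not the error is eventually monotone. The two cases are closed with the lemmas of Xu [5] and Maingé [6]. Such proofs can be shortened by quoting the sequence lemmas of Saejung and Yotkaew [7] or He and Yang [8], or the theorem of Aoyama and Kohsaka [9] on sequences of quasinonexpansive mappings. The case analysis then sits inside the quoted result. In 2026, Barros et al. [10, Lemma 3.1] gave a short direct proof of a related sequence lemma for Halpern's iteration in $\mathbb R^n$. They first show that the lower limit is zero and then exclude upcrossings. Another known device keeps the residual, divided by $\alpha_n$, inside the error term of Xu's lemma. We recall it from the literature on split feasibility problems and have not traced its first use. It avoids the two cases, but retains the boundedness step and Xu's lemma.

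Our proof borrows that division by $\alpha_n$, together with Maingé's idea of looking at steps where the error does not decrease. The simplification comes from the choice of steps. With $d_n$ the error and $\epsilon_n$ a bound on the inertial term, we look at the indices for which
$$d_n+\epsilon_n\le(1+\kappa\alpha_n)d_{n+1},$$
where $\kappa>0$ is a fixed constant. At these indices the basic estimate is no longer a recursion, and it gives boundedness, small residuals and convergence together. At all other indices, the reverse inequality is already the descent that is needed. Hence the boundedness step and both sequence lemmas disappear.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Besides Banach's contraction principle and the weak sequential compactness of closed balls, the main proof uses two textbook facts [11], which are needed to make sense of the statement:

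- The resolvents of a maximal monotone mapping are single-valued and everywhere defined.
- The metric projection $P_C$ onto a nonempty closed convex set is nonexpansive, and $\langle x-P_Cx,q-P_Cx\rangle\le0$ for all $q\in C$.

Expanding the squares gives
$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle,\tag{3}$$
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2.\tag{4}$$

**Definition 1.** *A mapping is nonexpansive if it is $1$-Lipschitz. It is a contraction with coefficient $\rho\in(0,1)$ if it is $\rho$-Lipschitz.*

Our only lemma is classical, and the argument goes back to Minty [12].

**Lemma 1.** *Let $M$ be maximal monotone, or let $M=I-S$ with $S:\mathcal H\to\mathcal H$ nonexpansive. Then $M^{-1}(0)$ is closed and convex. If $m_k\in Mq_k$, $m_k\to0$ and $q_k\rightharpoonup q$, then $0\in Mq$.*

**Proof.** The mapping $I-S$ is monotone by the Cauchy–Schwarz inequality. In both cases,
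$$0\in Mq\iff\langle m,x-q\rangle\ge0\ \text{ for all }x\text{ and all }m\in Mx.$$
Monotonicity gives "$\Rightarrow$", and maximality gives "$\Leftarrow$". For $M=I-S$, "$\Leftarrow$" follows by taking $x=q-tMq$, dividing by $t$ and letting $t\downarrow0$. The right-hand side defines a closed convex set of points $q$. The last claim follows by passing to the limit in $\langle m-m_k,x-q_k\rangle\ge0$. $\square$

## 3. Main Results

Conditions (i)–(iii) below are those of [3], except that we omit an upper bound on $\gamma_{i,n}$, so that $N=1$ is allowed. Condition (iv) is the correction. Given (ii), it follows from (2).

**Theorem 1.** *Let $A$, $B_i$, $K_i$ and $\Gamma$ be as in Section 1. Let $f:\mathcal H_1\to\mathcal H_1$ be a contraction with coefficient $\rho$, let $S:\mathcal H_1\to\mathcal H_1$ be nonexpansive, and suppose that $F=Fix(S)\cap\Gamma\ne\emptyset$. Generate $\{x_n\}$ by (1) from any $x_0,x_1\in\mathcal H_1$, where:*

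(i) *$\theta_n=\min\{\theta,\epsilon_n/\|x_n-x_{n-1}\|\}$ if $x_n\ne x_{n-1}$ and $\theta_n=\theta$ otherwise, with $\theta>0$ and $0<\epsilon_n=o(\alpha_n)$;*

(ii) *$\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, and $\delta_n\in[a,b]\subset(0,1)$;*

(iii) *$\sum_{i=1}^N\gamma_{i,n}=1$, $\gamma_{i,n}\ge c>0$, $\beta_{i,n}>0$, and $0<\lambda_{i,n}<2/\|A\|^2$;*

(iv) *$\alpha_n=o\big(\min\{1,\mu_{i,n}\}\min\{1,\beta_{i,n}^2\}\big)$ for each $i$, where $\mu_{i,n}=\lambda_{i,n}(2-\lambda_{i,n}\|A\|^2)$.*

*Then $\{x_n\}$ converges strongly to the unique point $p$ with $p=P_Ff(p)$.*

**Proof.** By Lemma 1, $F$ is closed and convex, so the contraction $P_Ff$ has a unique fixed point $p$. Put
$$v=f(p)-p,\qquad d_n=\|x_n-p\|,\qquad\kappa=(1-\rho^2)/3.$$
Then $\langle v,q-p\rangle\le0$ for all $q\in F$, and $\|z_n-p\|\le d_n+\epsilon_n$ by (i).

*Step 1: the basic inequality.* Define
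$$r_{i,n}=(I-J^{K_i}_{\beta_{i,n}})Az_n,\qquad u_{i,n}=J^{B_i}_{\beta_{i,n}}(z_n-\lambda_{i,n}A^*r_{i,n}),\qquad s_{i,n}=z_n-\lambda_{i,n}A^*r_{i,n}-u_{i,n}.$$
Thus $w_n=\sum_i\gamma_{i,n}u_{i,n}$, and by the definition of a resolvent,
$$s_{i,n}/\beta_{i,n}\in B_iu_{i,n},\qquad r_{i,n}/\beta_{i,n}\in K_i(Az_n-r_{i,n}).\tag{5}$$
Drop the indices for a moment. Since $0\in Bp$ and $0\in K(Ap)$, monotonicity gives $\langle s,u-p\rangle\ge0$ and $\langle r,Az-Ap\rangle\ge\|r\|^2$. Therefore
$$\|u-p\|^2+\|s\|^2\le\|u+s-p\|^2=\|z-p-\lambda A^*r\|^2\le\|z-p\|^2-\mu\|r\|^2.$$
Using (4) with $\|Sw_n-p\|\le\|w_n-p\|$, and then the convexity of $\|\cdot\|^2$, we get
$$\|y_n-p\|^2\le\|w_n-p\|^2-\delta_n(1-\delta_n)\|w_n-Sw_n\|^2\le(d_n+\epsilon_n)^2-R_n,\tag{6}$$
where
$$R_n=\delta_n(1-\delta_n)\|w_n-Sw_n\|^2+\sum_{i=1}^N\gamma_{i,n}\big(\|s_{i,n}\|^2+\mu_{i,n}\|r_{i,n}\|^2\big)\ge0.$$
Now $x_{n+1}-p=\big[\alpha_n(f(x_n)-f(p))+(1-\alpha_n)(y_n-p)\big]+\alpha_nv$. By (3), convexity and (6),
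$$d_{n+1}^2\le(1-3\kappa\alpha_n)(d_n+\epsilon_n)^2-(1-\alpha_n)R_n+2\alpha_n\langle v,x_{n+1}-p\rangle.\tag{7}$$

*Step 2: slow indices.* Call $n$ *slow* if $d_n+\epsilon_n\le(1+\kappa\alpha_n)d_{n+1}$. Insert this into (7), and use $(1-3t)(1+t)^2\le1-t$ with $t=\kappa\alpha_n$. For every slow $n$ we obtain
$$\kappa d_{n+1}^2+\frac{1-\alpha_n}{\alpha_n}R_n\le2\langle v,x_{n+1}-p\rangle.\tag{8}$$
The right-hand side is at most $2\|v\|d_{n+1}$. So along the slow indices, $d_{n+1}\le2\|v\|/\kappa$ and $R_n=O(\alpha_n)$. Along these indices $d_n+\epsilon_n\le2d_{n+1}$ is bounded as well, and hence so are $f(x_n)$ and, by (6), $y_n$.

Fix $\eta>0$. We claim that *only finitely many slow $n$ satisfy $d_{n+1}>\eta$.* Otherwise, choose a sequence of such indices along which $x_{n+1}\rightharpoonup q$, and take all limits along it. Since $R_n=O(\alpha_n)$, conditions (ii)–(iv) show that
$$w_n-Sw_n,\qquad s_{i,n},\qquad r_{i,n},\qquad s_{i,n}/\beta_{i,n},\qquad r_{i,n}/\beta_{i,n}$$
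all tend to $0$. Hence $u_{i,n}-z_n$, $w_n-z_n$ and $y_n-w_n$ tend to $0$. So does $x_{n+1}-y_n=\alpha_n(f(x_n)-y_n)$. It follows that
$$u_{i,n}\rightharpoonup q,\qquad Az_n-r_{i,n}\rightharpoonup Aq,\qquad w_n\rightharpoonup q.$$
Lemma 1, applied to (5) and to $(I-S)w_n\to0$, gives $q\in F$. But then (8) yields $\kappa\eta^2\le2\langle v,q-p\rangle\le0$, a contradiction.

*Step 3: descent.* Let $n$ be large. If $d_{n+1}>\eta$, then $n$ is not slow, so $d_{n+1}<d_n+\epsilon_n-\kappa\eta\alpha_n$. Since $\epsilon_n=o(\alpha_n)$, there is therefore an $n_0$ such that
$$d_{n+1}\le\max\{\eta,\ d_n-\tfrac12\kappa\eta\alpha_n\}\qquad(n\ge n_0).$$
As $\sum_n\alpha_n=\infty$, this forces $d_m\le\eta$ for some $m\ge n_0$, and then $d_n\le\eta$ for all $n\ge m$. Since $\eta>0$ was arbitrary, $x_n\to p$. $\square$

In particular, we obtain the theorem of [3] with its tacit assumptions made explicit.

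**Corollary 1.** *Theorem 1 holds with (2) in place of (iv). If moreover $f$ is constant with value $u$, the limit is $P_Fu$.*

**Proof.** Under (2), $\mu_{i,n}$ and $\beta_{i,n}$ are bounded away from zero, so (iv) reduces to $\alpha_n\to0$. $\square$

The applications to split minimization and split feasibility follow as in [3].

**Corollary 2.** *Let $A$, $f$, $S$ be as in Theorem 1, and let $g$ and $h$ be proper lower semicontinuous convex functions on $\mathcal H_1$ and $\mathcal H_2$. Suppose that*
$$F=\{x\in Fix(S):\ x\in\arg\min g,\ Ax\in\arg\min h\}\ne\emptyset.$$
*Assume (i) and (ii), and let $\{\lambda_n\}$ lie in a compact subset of $(0,2/\|A\|^2)$. Then iteration (1) with*
$$w_n=\operatorname{prox}_g\big[z_n-\lambda_nA^*(I-\operatorname{prox}_h)Az_n\big]$$
*converges strongly to the point $p=P_Ff(p)$.*

**Proof.** The subdifferential of a proper lower semicontinuous convex function is maximal monotone, its zeros are the minimizers, and its resolvent with parameter $1$ is the proximal mapping [11]. Apply Corollary 1 with $N=1$, $B_1=\partial g$, $K_1=\partial h$ and $\beta_{1,n}=1$. $\square$

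When $g$ and $h$ are the indicator functions of nonempty closed convex sets $C$ and $Q$, the proximal mappings are $P_C$ and $P_Q$. This is the split feasibility problem.

## 4. Numerical Examples

The following examples can be checked by hand. They satisfy every hypothesis printed in [3, Theorem 1], and its conclusion fails in each.

Let $\mathcal H_1=\mathcal H_2$ be $\mathbb R$ or $\mathbb C\cong\mathbb R^2$. Take $A=S=I$, $f\equiv1$, $N=2$, $\gamma_{i,n}=\delta_n=\frac12$, $\theta=1$ and $\epsilon_n=\alpha_n^2$. Let $B_1=B_2=0$, and let $K_1=K_2=K$ be an invertible monotone linear map. Then $F=\{0\}$, so the asserted limit is $0$. With $\lambda_{i,n}=\lambda_n$ and $\beta_{i,n}=\beta_n$, iteration (1) reads
$$x_{n+1}=\alpha_n+(1-\alpha_n)t_nz_n,\qquad t_n=I-\lambda_n(I-J^K_{\beta_n}),\qquad|z_n-x_n|\le\alpha_n^2\qquad(n\ge1).$$

**Example 1** ($\lambda_n\to0$, or $\beta_n\to0$). On $\mathbb R$, let $K=I$, $\alpha_n=1/(n+2)$ and $x_0=x_1=\frac12$. Take either $(\lambda_n,\beta_n)=(\frac2{n+1},1)$ or $(\lambda_n,\beta_n)=(1,\frac1n)$. In both cases $t_n=n/(n+1)$. Since
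$$\frac1{n+2}+\frac{n+1}{n+2}\cdot\frac n{n+1}\cdot\frac12=\frac12,$$
we have $x_n=\frac12$ for all $n$.

**Example 2** ($\lambda_n\to2/\|A\|^2$). On $\mathbb R$, let $K=I$, $\beta_n=n$, $\lambda_n=2n/(n+1)$ and $\alpha_n=(2+(-1)^n)/(n+4)$. Then $t_n=-1+O(1/n)$. If $x_n\to0$, then $x_{n+1}+x_n=\alpha_n+o(1/n)$, that is,
$$(-1)^nx_{n+1}-(-1)^{n-1}x_n=\frac{1+2(-1)^n}{n+4}+o(1/n).$$
The partial sums on the left telescope and are bounded, while those on the right tend to $+\infty$. Hence $x_n\not\to0$.

**Example 3** ($\beta_n^2$ comparable to $\alpha_n$). On $\mathbb C$, let $Kx=-\mathrm ix$ and $\lambda_n=1$. Put
$$h_n=\sqrt{n+1}-\sqrt n,\qquad\beta_n=\tan h_n,\qquad\alpha_n=\frac{2+\cos\sqrt{n+1}}{4(n+1)}.$$
Then $t_n=e^{\mathrm ih_n}\cos h_n=e^{\mathrm ih_n}+O(1/n)$. Suppose that $x_n\to0$, and put $\xi_n=\operatorname{Re}(e^{-\mathrm i\sqrt n}x_n)$. Then
$$\xi_n-\xi_{n-1}=\alpha_{n-1}\cos\sqrt n+o(1/n)=\frac{1+4\cos\sqrt n+\cos(2\sqrt n)}{8n}+o(1/n).$$
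For $k=1,2$, the series $\sum_n\cos(k\sqrt n)/n$ converges, because the corresponding integral converges and its integrand has derivative $O(t^{-3/2})$. Hence $\xi_n\to+\infty$, a contradiction.

**Remark 1.** Examples 1 and 2 show that none of the three strict inequalities in (2) can simply be deleted. In the first case of Example 1 and in Examples 2 and 3, condition (iv) holds with $O$ in place of $o$, so that weakening makes Theorem 1 false. Example 3 also shows that the exponent $2$ of $\beta_{i,n}$ cannot be lowered. Thresholds for vanishing resolvent parameters in related viscosity schemes are studied in [13], and we claim no priority for conditions of this kind.

## 5. Conclusions

The convergence theorem of Pan and Wang [3] fails as printed. It holds under the bounds (2) that its proof tacitly uses, and more generally under condition (iv). The proof given here consists of the estimate (7), one weak compactness argument at the slow indices, and a descent that follows from the definition of those indices. The inertial and viscosity terms are handled in the same estimate, and neither the sequence lemmas of [5–8,10] nor an abstract convergence theorem such as that of [9] is used.

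## References

1. Byrne, C.; Censor, Y.; Gibali, A.; Reich, S. The split common null point problem. *J. Nonlinear Convex Anal.* **2012**, *13*, 759–775.
2. Kazmi, K.R.; Rizvi, S.H. An iterative method for split variational inclusion problem and fixed point problem for a nonexpansive mapping. *Optim. Lett.* **2014**, *8*, 1113–1124.
3. Pan, C.; Wang, K. Inertial viscosity approximation methods for general split variational inclusion and fixed point problems in Hilbert spaces. *Symmetry* **2023**, *15*, 1502.
4. Alvarez, F.; Attouch, H. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **2001**, *9*, 3–11.
5. Xu, H.K. Iterative algorithms for nonlinear operators. *J. Lond. Math. Soc.* **2002**, *66*, 240–256.
6. Maingé, P.E. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.* **2008**, *16*, 899–912.
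7. Saejung, S.; Yotkaew, P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.* **2012**, *75*, 742–750.
8. He, S.; Yang, C. Solving the variational inequality problem defined on intersection of finite level sets. *Abstr. Appl. Anal.* **2013**, *2013*, 942315.
9. Aoyama, K.; Kohsaka, F. Viscosity approximation process for a sequence of quasinonexpansive mappings. *Fixed Point Theory Appl.* **2014**, *2014*, 17.
10. Barros, P.; Guigues, V.; Behling, R.; Santos, L.-R. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. *arXiv* **2026**, arXiv:2601.14451.
11. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
12. Minty, G.J. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **1962**, *29*, 341–346.
13. Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. *arXiv* **2026**, arXiv:2612.09454.
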